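\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{The quadratic $k$-exchange testing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M-convexity of a function on the $r$-subsets of an $n$-set is defined by exchanging one element for another.
Iwamasa showed that it can be tested in $O(n^2)$ time for quadratic functions with possibly infinite coefficients, provided that every element lies in a feasible set.
We determine how far polynomial-time solvability extends when up to $k$ elements may be exchanged at once.
Under the same proviso, the problem is co-NP-complete for every fixed $k\ge4$ and polynomial-time solvable for $k\le3$.
For finite coefficients, the four-point condition generalizes to a condition on at most $4k$ points, and an example shows that $4k-4$ points do not suffice.
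When $k$ is part of the input, the problem with finite coefficients is $\Pi_2^p$-complete.
\end{abstract}

\section{Introduction}
Let $f$ assign a value in $\mathbf{R}\cup\{+\infty\}$ to each $r$-subset of $[n]:=\{1,\dots,n\}$.
The sets with a finite value are called {\it feasible}.
For a positive integer $k$, consider the following property.
\begin{description}
\item[$k$-Exchange Axiom:] For any distinct feasible sets $X,Y$, there is $T\subseteq X\sd Y$ with $1\le|T\cap X|=|T\cap Y|\le k$ and
\[
f(X)+f(Y)\ge f(X\sd T)+f(Y\sd T).
\]
\end{description}
For $k=1$ this is the weak exchange axiom, which is equivalent to M-convexity~\cite[Chapter~6]{Murota}.
We study it for quadratic functions
\begin{align}\label{eq:f}
f(X)=\sum_{i\in X}w_i+w(X),\qquad w(X):=\sum_{\{i,j\}\subseteq X}w_{ij}\qquad(|X|=r).
\end{align}
For these functions, the axiom holds exactly when local search by swaps of at most $k$ elements always ends in a global minimum, whatever linear term is added (Theorem~\ref{thm:chara}).
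The {\it quadratic $k$-exchange testing problem}, QETP($k$), is the following.
\begin{description}
\item[Given:] $w_i\in\mathbf{Q}$, $w_{ij}\in\mathbf{Q}\cup\{+\infty\}$, and $r$ with $2\le r\le n-2$, such that a feasible set exists.
\item[Question:] Does the function~(\ref{eq:f}) satisfy the $k$-exchange axiom?
\end{description}

Iwamasa~\cite{Iwamasa} proved that QETP(1) is co-NP-complete, and that it is solvable in $O(n^2)$ time under the following promise.
\begin{description}
\item[Condition A:] Every element of $[n]$ belongs to some feasible set.
\end{description}
We find the exact exchange size at which Condition~A stops helping.

\begin{thm}\label{thm:hard}
For every fixed $k\ge4$, {\rm QETP($k$)} is co-NP-complete under Condition~A, even if a feasible set containing each element is supplied with the input.
\end{thm}

\begin{thm}\label{thm:poly}
For $k\le3$, {\rm QETP($k$)} is solvable in polynomial time under Condition~A.
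No feasible set needs to be supplied.
\end{thm}

Most of the work goes into Theorem~\ref{thm:poly}.
There the algorithm must find a stable set of prescribed size in a graph, and must rule out further such sets far away from it.
The exponent of its running time is large, and we have not tried to reduce it.

For finite coefficients, M-convexity is equivalent to the four-point condition: the minimum of $w_{ab}+w_{cd}$, $w_{ac}+w_{bd}$, $w_{ad}+w_{bc}$ is attained at least twice for all distinct $a,b,c,d$ (see~\cite[Theorem~1.1]{Iwamasa}).
Call a set of even size {\it rigid} if exactly one of its partitions $\{I,J\}$ with $|I|=|J|$ minimizes $w(I)+w(J)$.
The four-point condition says that no $4$-set is rigid.

\begin{thm}\label{thm:finite}
Suppose that all coefficients are finite.
\begin{enumerate}
\item[{\rm(1)}] The $k$-exchange axiom holds if and only if there is no rigid set of size $2m$ with $k<m\le\min\{2k,r,n-r\}$.
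Hence it can be tested in polynomial time for each fixed $k$.
\item[{\rm(2)}] For every $k\ge2$, statement~{\rm(1)} becomes false if $2k$ is replaced by $2k-2$.
\item[{\rm(3)}] If $k$ is part of the input, testing the axiom is $\Pi_2^p$-complete.
\end{enumerate}
\end{thm}

We leave open whether $2k-1$ suffices in~(1) for $k\ge2$.

For quadratic functions, the axiom turns out to bound the edge lengths of the regular subdivision induced by $f$.
Such a bound defines the $\Delta$-substitutes preferences of Nguyen--Vohra~\cite{NV}.
Cheung--Chin--Liu--Vinzant~\cite[Proposition~3.1]{CCLV} showed that a subdivision of the cube with no edge length in $(k,2k]$ has no longer edge.
Lemma~\ref{lem:half} is their argument, and Theorem~\ref{thm:finite}\,(1) combines it with an edge criterion for quadratic functions.
That criterion (Lemma~\ref{lem:edge}) is a valued analogue of the adjacency criteria for stable set polytopes~\cite{Chvatal,ABBLS}, and resembles Voronoi's criterion for the relevant vectors of a lattice.
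We know of no earlier result on the complexity of QETP($k$) for $k\ge2$.

Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.
Section~\ref{sec:chara} characterizes the axiom and proves Theorem~\ref{thm:finite}.
Section~\ref{sec:algo} gives the algorithm for Theorem~\ref{thm:poly}.

\section{Co-NP-Completeness for $k\ge4$}\label{sec:hard}
Let $G$ be the graph on $[n]$ whose edges are the pairs with $w_{ij}=+\infty$.
The feasible sets are the stable sets of $G$ of size $r$.
We write $N_X(v)$ and $N_X(S)$ for the sets of neighbors in $X$ of a vertex $v$ and of a set $S$.
The {\it distance} between feasible sets is $d(X,Y):=|X\setminus Y|$.

A {\it switch} of a feasible pair $(X,Y)$ is a set $T\subseteq X\sd Y$ such that $X\sd T$ and $Y\sd T$ are feasible.
Equivalently, $T$ is a union of components of $G[X\sd Y]$ with $|T\cap X|=|T\cap Y|$.
The switches $\emptyset$ and $X\sd Y$ are {\it trivial}.
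To {\it swap $T$ into $X$} is to form $X\sd T$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For fixed $k$, a pair violating the axiom can be verified in polynomial time, so the problem is in co-NP.

Take a 3-CNF formula with $r>k$ clauses, indexed modulo $r$.
Start with a stable set $U=\{u_1,\dots,u_r\}$.
For each literal of the $j$th clause, add a {\it literal vertex} $v$ and a {\it partner} $v'$, both adjacent to $u_j$ and $u_{j+1}$.
Join two literal vertices if they come from the same clause or are complementary.
Join each $v'$ to all vertices outside $U\cup\{v,v'\}$.
This defines $G$, and all finite coefficients are zero.

The sets $U$ and $X_v:=(U\setminus\{u_j,u_{j+1}\})\cup\{v,v'\}$ are feasible and cover all vertices.
Any stable set containing $v'$ is contained in $X_v$.
Consider a stable set with no partners and $t$ literal vertices.
If $0<t<r$, these vertices have at least $t+1$ neighbors in $U$, so the set has fewer than $r$ elements.
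Thus the remaining feasible sets are the consistent choices of one literal from each clause.

If the formula is unsatisfiable, any two feasible sets are at distance at most $4$, and the axiom holds with $T=X\sd Y$.
Otherwise let $Y$ be a consistent choice.
Then $G[U\sd Y]$ is a cycle of length $2r$.
So $(U,Y)$ has only trivial switches and violates the axiom.
\end{proof}

\section{Characterization of the $k$-Exchange Axiom}\label{sec:chara}
\subsection{Critical Pairs}
A pair of distinct feasible sets $X,Y$ is {\it critical} if $f(X)+f(Y)<f(X\sd T)+f(Y\sd T)$ for every nontrivial switch $T$.
With $S:=X\sd Y$, every switch $T$ satisfies
\begin{align}\label{eq:local}
f(X\sd T)+f(Y\sd T)=w((X\sd T)\cap S)+w((Y\sd T)\cap S)+\text{const},
\end{align}
where the constant is finite and independent of $T$.
Hence whether a feasible pair is critical depends only on $X\setminus Y$ and $Y\setminus X$.

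\begin{thm}\label{thm:chara}
For a function of the form~{\rm(\ref{eq:f})}, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] The $k$-exchange axiom holds.
\item[{\rm(b)}] Every critical pair is at distance at most $k$.
\item[{\rm(c)}] For every linear function $p$, a feasible set that minimizes $f+p$ among the sets within distance $k$ of it is a global minimizer of $f+p$.
\end{enumerate}
\end{thm}

Let $P$ be the convex hull of the points $(\chi_X,t)$ with $X$ feasible and $t\ge f(X)$, where $\chi_X$ is the characteristic vector.
Its vertices correspond to the feasible sets.
Its bounded edges correspond to the pairs that form the minimizer set of $f+p$ for some linear $p$.

Fix a feasible pair $(X,Y)$, and let $\mathcal S:=\{X\sd T\mid T\text{ is a switch}\}$.
A feasible set lies in $\mathcal S$ exactly when its vector $z$ attains equality in the valid inequalities
\[
z_i\le1\ \ (i\in X\cap Y),\qquad z_i\ge0\ \ (i\notin X\cup Y),\qquad z_i+z_j\le1\ \ (ij\text{ an edge of }G[X\sd Y]).
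\]
So $\mathcal S$ is the vertex set of a face $P'$ of $P$.
For $Z\in\mathcal S$, put $\bar Z:=Z\sd X\sd Y$ and $g(Z):=(f(Z)+f(\bar Z))/2$.
On feasible sets, $f$ agrees with a real quadratic polynomial $\varphi$, and $\varphi(z)-\varphi(\chi_X+\chi_Y-z)$ is affine in $z$.
Therefore $g-f$ is affine on $\mathcal S$.

\begin{lem}\label{lem:edge}
A feasible pair is critical if and only if it forms an edge of $P$.
\end{lem}
\begin{proof}
If $X,Y$ are the only minimizers of $f+p$, the pair is critical, since $p$ cancels in the defining inequality.
If the pair is critical, $X,Y$ are the only minimizers of $g$.
They then form an edge of $P'$, and hence of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chara}]
A critical pair at distance more than $k$ violates the axiom, so (a) implies (b).
Assume (b), and take distinct feasible $X,Y$.
As $g(X)=g(Y)$, the set $X$ is not the unique minimizer of $g$.
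So some edge of $P'$ joins $X$ to a set $Z$ with $g(Z)\le g(X)$.
By Lemma~\ref{lem:edge}, $d(X,Z)\le k$, and $T=X\sd Z$ gives (a).

A vertex of $P$ that does not minimize $f+p$ has an improving bounded edge, so (b) implies (c).
Finally, suppose that $X,Y$ are the only minimizers of $f+p$ and $d(X,Y)>k$.
After a small perturbation of $p$ in favor of $Y$, the set $X$ contradicts (c).
\end{proof}

\begin{lem}[cf.~{\cite[Proposition~3.1]{CCLV}}]\label{lem:half}
If a critical pair at distance $m$ has a nontrivial switch, there is a critical pair at a distance in $[m/2,m)$.
\end{lem}
\begin{proof}
Let $(X,Y)$ be the pair.
The bounded faces of $P'$ project to a subdivision of the convex hull of $\mathcal S$, which has dimension at least two.
So the edge $XY$ lies in a two-dimensional cell, which has a third vertex $Z$.
The only $0$-$1$ points in the plane of this cell are $X,Y,Z,\bar Z$.
Since $XY$ is not a diagonal, the cell is the triangle $XYZ$.
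Now use Lemma~\ref{lem:edge} and $d(X,Z)+d(Z,Y)=m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}[Proof of {\rm(1)}]
By~(\ref{eq:local}), a critical pair at distance $m$ exists if and only if $m\le\min\{r,n-r\}$ and some $2m$-set is rigid.
Every pair at distance at least two has a nontrivial switch.
By Lemma~\ref{lem:half}, a shortest critical pair of distance more than $k$ therefore has distance at most $2k$.
Apply Theorem~\ref{thm:chara}.
\end{proof}

In the next two proofs, $f(X)=F(\chi_X)$ for a quadratic form $F$, and $x(A):=\sum_{i\in A}x_i$.
A {\it sign vector} on $S$ is a vector in $\{0,\pm1\}^n$ with support $S$.
It is a {\it state} of $S$ if its entries sum to zero.
Since $F(\chi_I-\chi_J)=2F(\chi_I)+2F(\chi_J)-F(\chi_I+\chi_J)$, a set is rigid exactly when $F$ has just two minimizers $\pm\sigma$ among its states.

Suppose that $S$ is rigid, $|S|>2$, and $F$ is symmetric in the coordinates of a set $A$.
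Then $\sigma$ is constant on $S\cap A$, since interchanging two opposite signs there would give a third minimizer.

\begin{proof}[Proof of {\rm(2)}]
Partition $n=4k-2$ elements into $A,B,C$ of sizes $2k-3$, $2$, $2k-1$.
Let $r=2k-1$ and
\[
F(x):=\lambda(x)^2,\qquad\lambda(x):=2x(A)-(2k-3)x(B).
\]
A state of $[n]$ with $\lambda=0$ cannot split $B$, because $|A|$ is odd.
Hence it is $\pm(\chi_{A\cup B}-\chi_C)$.
Thus $[n]$ is rigid, and the axiom fails.
It remains to show that $[n]$ is the only rigid set $S$ of size $2m$ with $m>k$.

Let $\sigma$ be a minimizing state of $S$, and put $t:=|S\cap A|$ and $s:=|S\cap B|$.
As $\sigma$ is constant on the part of $S$ in each class and $m\ge3$, one of its two sides is $S\cap A$ or $S\cap C$.
In the first case $|\lambda(\sigma)|\ge6$, and interchanging an element of $A$ with one of $C$ lowers it by $4$.
So we may assume that $\sigma=1$ on $S\setminus C$ and $\sigma=-1$ on $S\cap C$.
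Then $m=t+s$, and every sign vector on $S\setminus C$ extends to a state.

If $s\le1$, then $t\ge k$ and $\lambda(\sigma)\ge3$, and changing one sign in $A$ lowers $|\lambda|$.
Hence $s=2$.
A state that splits $B$ achieves $|\lambda|\le2$, so rigidity gives $|2t-2(2k-3)|<2$.
Thus $t=2k-3$ and $S=[n]$.
\end{proof}

\begin{proof}[Proof of {\rm(3)}]
The form of the axiom shows membership in $\Pi_2^p$.
For hardness, take positive integers $c_1,\dots,c_p,d_1,\dots,d_q$ and an integer $\beta$.
Call $\xi\in\{0,1\}^p$ {\it good} if $c\cdot\xi+d\cdot\eta\ne\beta$ for all $\eta\in\{0,1\}^q$.
Deciding whether a good $\xi$ exists is $\Sigma_2^p$-complete~\cite{BKLPR}.
We construct an instance that violates the axiom exactly when one exists.

Let $H:=\{o,e,g_1,\dots,g_p,h_1,\dots,h_q\}$ and $V:=H\cup\{z_1,\dots,z_p\}$.
Put $\ell_v:=x_o-x_v$ and
\begin{align*}
E(x):={}&(p+1)\Bigl(\sum_ic_i\ell_{g_i}+\sum_jd_j\ell_{h_j}-\beta\ell_e\Bigr)^2-x_o\ell_e\\
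&+\sum_i\bigl(2x_{z_i}(\ell_e-2\ell_{g_i})+2x_o\ell_{g_i}-5x_ox_{z_i}\bigr).
\end{align*}
For $\xi\in\{0,1\}^p$, let $R_\xi:=H\cup\{z_i\mid\xi_i=1\}$.
We minimize $E$ over the sign vectors $\sigma$ on $R_\xi$, normalized by $\sigma_o=1$.
The coefficient of $\sigma_{z_i}$ is negative, so a minimizer has $\sigma_{z_i}=\xi_i$.
For such $\sigma$, write $\ell_e=2\varepsilon$, $\ell_{g_i}=2\gamma_i$, $\ell_{h_j}=2\eta_j$ with $\varepsilon,\gamma_i,\eta_j\in\{0,1\}$.
Then
\[
E(\sigma)-E(\chi_{R_\xi})=4(p+1)(c\cdot\gamma+d\cdot\eta-\beta\varepsilon)^2-2\varepsilon+4\sum_i(\xi_i\varepsilon-2\xi_i\gamma_i+\gamma_i).
\]
For $\varepsilon=0$ this is positive unless $(\gamma,\eta)=0$.
For $\varepsilon=1$ it is $-2$ if $\gamma=\xi$ and $c\cdot\xi+d\cdot\eta=\beta$, and positive otherwise.
So if $\xi$ is good, $\pm\chi_{R_\xi}$ are the only minimizers.
If $\xi$ is not good, no minimizer is constant on $H$.

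Let $\nu:=|V|$, $M:=3\nu+6$, $k:=2M$, and $r:=\nu+2M+1$.
Add to $V$ disjoint sets $A,B,C$ of sizes $2M-1$, $2$, $r$, so that $n=2r$.
Define
\[
F(x):=\Lambda\bigl(x(A)-Mx(B)\bigr)^2+5E(x)+Q(x),\qquad Q(x):=x(B)\bigl((2|H|-1)x(B)-4x(H)\bigr),
\]
where $\Lambda$ is one more than the sum of the absolute values of the coefficients of $5E+Q$.
The axiom fails exactly when some set of size more than $4M$ is rigid.
Note that $Q(\sigma)=0$ if $\sigma(B)=0$, and $Q(\sigma)=8(|H|-\sigma(H))-4$ if $\sigma(B)=2$.

Suppose that $\xi$ is good.
Put $I:=R_\xi\cup A\cup B$, and take $J\subseteq C$ with $|J|=|I|$.
Among the states of $I\cup J$, the vectors $\pm(\chi_I-\chi_J)$ minimize all three terms of $F$, and no other state does.
So $I\cup J$ is rigid, and its size exceeds $4M$.

Conversely, let $S$ be rigid with $|S|>4M$, and choose its minimizing state $\sigma$ with $\sigma\le0$ on $C$.
More than $2M$ entries of $\sigma$ are positive, so $\sigma=1$ on $S\cap A$ and $t:=|S\cap A|\ge2M-\nu-1>M+1$.
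Moreover $|S\cap C|\ge t-\nu-2\ge M+\nu+3$.
Hence every sign vector $\tau$ on $S\setminus C$ with $|\tau(A)|\le M+1$ extends to a state.
One such $\tau$ has $\tau(B)\in\{0,1\}$ and $|\tau(A)-M\tau(B)|\le1$.
By the choice of $\Lambda$, it follows that $|t-M\sigma(B)|\le1$.
This forces $\sigma(B)=2$ and $t=2M-1$.

Now take $\tau$ with $\tau(A)=1$ and $\tau(B)=0$ that minimizes $E$ over the sign vectors on $S\cap V$.
Rigidity gives $5E(\sigma)+Q(\sigma)<5E(\tau)$.
Since $E$ takes integer values and $Q(\sigma)\ge-4$, we obtain $E(\sigma)=E(\tau)$ and $\sigma(H)=|H|$.
Thus $S\cap V=R_\xi$ for some $\xi$, and a minimizer of $E$ on this set is constant on $H$.
So $\xi$ is good.
\end{proof}

\section{Testing in Polynomial Time for $k\le3$}\label{sec:algo}
\subsection{Algorithm}
For a feasible set $U$, a {\it $U$-path of length $L$} is a path $u_0v_1u_1\cdots v_Lu_L$ in $G$ such that all $u_i$ lie in $U$ and $\{v_1,\dots,v_L\}$ is stable.
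The algorithm uses absolute constants $L$ and $\rho$, given by Lemmas~\ref{lem:path} and~\ref{lem:near}.
\begin{description}
\item[Step 1:] Start with $S:=\emptyset$.
While $|S|<r$, enlarge $S$ by one of the following moves, and reject if neither succeeds.
\begin{itemize}
\item[(i)] For some $t\le3$, remove $t$ vertices and add $t+1$, keeping $S$ stable.
\item[(ii)] For some vertex $h$, remove its neighbors, add $h$, and extend greedily to a maximal stable set.
\end{itemize}
Let $U$ be an $r$-subset of the final $S$.
\item[Step 2:] Reject if some vertex has four or more neighbors in $U$, or if there is a $U$-path of length $L$.
\item[Step 3:] Reject if two feasible sets within distance $\rho$ of $U$ violate the $k$-exchange axiom.
Otherwise accept.
\end{description}
Each step takes polynomial time by enumeration.

\subsection{Proof of Theorem~\ref{thm:poly}}
In Lemmas~\ref{lem:circuit}--\ref{lem:path} we assume Condition~A and the $3$-exchange axiom.

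Let $T$ be a minimal nonempty switch of $(X,Y)$.
The axiom for $(X,X\sd T)$ shows that $|T\cap X|\le3$.
Differences of nested switches are switches, so $X\sd Y$ can be partitioned into minimal nonempty switches.
We fix such a partition for each pair and call its members {\it pieces}.
Thus a piece has at most three vertices on each side, and it contains all neighbors in $X\cup Y$ of each of its vertices.
In particular, by Condition~A, every vertex has at most three neighbors in any feasible set.

A set is {\it extendable} if it is contained in a feasible set.
A {\it circuit} is a minimal non-extendable stable set of size at most $r$.
By Condition~A, circuits have at least two elements.
We write $X+a$ and $X-a$ for adding and removing a vertex.

\begin{lem}\label{lem:circuit}
Let $a,b$ be distinct vertices of a circuit $C$, and let $X\supseteq C-a$ and $Y\supseteq C-b$ be feasible.
Then $|N_X(a)|=|N_Y(b)|=2$, and the piece of $(X,Y)$ containing $a$ is $\{a,b\}\cup N_X(a)\cup N_Y(b)$.
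\end{lem}
\begin{proof}
We have $a\in Y\setminus X$ and $b\in X\setminus Y$.
If $|N_X(a)|\le1$, removing a suitable vertex outside $C$ from $X+a$ gives a feasible set containing $C$.
So $|N_X(a)|\ge2$, and likewise $|N_Y(b)|\ge2$.
The piece containing $a$ contains $b$, since otherwise swapping it into $X$ would extend $C$.
It thus contains $N_X(a)+b$ and $N_Y(b)+a$, and has room for nothing else.
\end{proof}

Given $C,a,b,X$ as in the lemma, a suitable $Y$ exists by the minimality of $C$.
Swapping the piece into $X$ gives a feasible set, which we denote by $X_{a,b}$.
It arises from $X$ by replacing $N_X(a)+b$ with $a$ and two neighbors of $b$.

\subsubsection{Finding a Feasible Set}
\begin{lem}\label{lem:augment}
Every stable set $S$ with $|S|<r$ can be enlarged by move~{\rm(i)} or~{\rm(ii)}, however the greedy extension is made.
\end{lem}
\begin{proof}
Choose a feasible $X$ for which $B:=X\cap S$ is as large as possible.
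For $a\in S\setminus X$, the set $B+a$ is not extendable, so it contains a circuit $C_a\ni a$.
By Lemma~\ref{lem:circuit}, $a$ has exactly two neighbors in $X$, and they lie outside $S$.
Regard $a$ as an edge with these two ends.
The resulting multigraph on $X\setminus S$ is a forest, since replacing the vertices of a cycle by its edges would increase $|X\cap S|$.

Let $K$ be a component of this forest.
Replacing the edges of $K$ by its vertices enlarges the stable set $S$ by one.
So move~(i) succeeds unless $K$ has at least four edges, which we now assume.

\medskip\noindent{\bf Claim 1.} {\it The set $D:=C_a-a$ is the same for all edges $a$ of $K$.}

Suppose that $a,a'$ share an end and that some $b\in C_a-a$ is not in $C_{a'}$.
Then $X_{a,b}$ contains $C_{a'}-a'$.
Applying the same construction to $X_{a,b}$, $C_{a'}$, and $a'$ gives a feasible $Z$ containing both $a$ and $a'$.
The piece of $(X,Z)$ containing $a$ contains the three ends of $a$ and $a'$, and hence no vertex of $B$.
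Swapping it into $X$ increases $|X\cap S|$, a contradiction.
The claim follows as $K$ is connected.

\medskip
For any choice of $b\in D$, we may therefore define $Y_c:=X_{c,b}$ for every edge $c$ of $K$.
This set contains $B-b+c$ and all vertices of $K$ except the ends of $c$.

\medskip\noindent{\bf Claim 2.} {\it Let $a,a'$ be edges of $K$ sharing an end.
Let $W$ be a feasible set containing $B-b$, the three ends of $a,a'$, and a vertex $z$ adjacent in $G$ to two other vertices $x_1,x_2$ of $K$.
Then $B-b+c+z$ is extendable for some $c\in\{a,a'\}$.}

If $c$ and $z$ lie in different pieces of $(W,Y_c)$, swap the piece of $c$ into $W$.
Otherwise, for both choices of $c$, their common piece consists of $z$ and the ends of $c$ on one side, and of $c,x_1,x_2$ on the other.
We may then replace $z$ and the three ends in $W$ by $a,a',x_1,x_2$.
The result is feasible and contains $B-b+a+a'$, contrary to the choice of $X$.
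This proves the claim.

\medskip
Suppose that $K$ is not a star.
Having at least four edges, it then has two edges $a,a'$ sharing an end and an edge $z$ disjoint from both.
Claim~2 with $W=Y_z$ contradicts the choice of $X$.
So $K$ is a star.
Denote its center by $h$, its leaves by $x_1,\dots,x_m$, and the edge at $x_i$ by $a_i$, where $m\ge4$.

\medskip\noindent{\bf Claim 3.} {\it No vertex of $G$ is adjacent to two leaves.}

Suppose that $z$ is adjacent to $x_1$ and $x_2$.
We first show the following, for any choice of $b\in D$.
\begin{itemize}
\item[($*$)] Let $C\subseteq S$ be a circuit with distinct vertices $a_1,c$.
Suppose that $C-c\subseteq Y_{a_1}$ and that some feasible $X'$ contains $C-a_1$, $x_1$, and $x_2$.
Then $C-a_1+z$ is not extendable.
\end{itemize}
Indeed, let $W'\supseteq C-a_1+z$ be feasible.
The vertex $x_2\in Y_{a_1}\setminus W'$ is not adjacent to $c$, as both lie in $X'$.
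By Lemma~\ref{lem:circuit}, the piece of $(W',Y_{a_1})$ containing $x_2$ and $z$ avoids $a_1$.
Swapping it into $Y_{a_1}$ gives a feasible $Y'\supseteq C-c+z$.
The piece of $(X',Y')$ containing $a_1$ then contains $x_1$, $z$, and $x_2$.
But $x_2\notin N_{X'}(a_1)+c$, which contradicts Lemma~\ref{lem:circuit}.
This proves~($*$).

By Condition~A, we can swap a piece containing $z$ into $X$.
The resulting set $W$ contains $z$ and all of $X$ except $x_1$, $x_2$, and at most one further vertex.
By~($*$) with $C=C_{a_1}$, $c=b$, and $X'=X$, the set $D+z$ is not extendable.
So the further vertex exists and lies in $D$, and from now on we choose it as $b$.
By Claim~2, $B-b+c+z$ is extendable for some $c\in\{a_3,a_4\}$.

On the other hand, $B-b+c+a_1$ contains a circuit $C$, by the choice of $X$.
Both $a_1$ and $c$ lie in $C$, because $Y_c$ and $Y_{a_1}$ are feasible.
By~($*$) with $X'=Y_c$, the subset $C-a_1+z$ of $B-b+c+z$ is not extendable.
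This contradiction proves the claim.

\medskip
The stable set $S':=(S\setminus\{a_1,\dots,a_m\})+h$ contains no leaf and no neighbor of a leaf.
A maximal stable set containing $S'$ contains, for each $i$, either $x_i$ or one of its neighbors.
By Claim~3 these $m$ vertices are distinct.
So move~(ii) with $h$ produces at least $|S'|+m=|S|+1$ vertices.
\end{proof}

\subsubsection{Excluding Long Paths}
We use a theorem of Galvin--Rival--Sands~\cite{GRS}: for all $s$ and $t$, every graph with a sufficiently long path has an induced path on $s$ vertices or contains $K_{t,t}$ as a subgraph.

\begin{lem}\label{lem:path}
There is an absolute constant $L$ such that no feasible set $U$ has a $U$-path of length $L$.
\end{lem}
\begin{proof}
Add to $G$ every edge $uv$ such that $u\in U$ and $\{u,v\}$ is not extendable.
This leaves $f$ unchanged and preserves all $U$-paths.
Every vertex still has at most three neighbors in $U$, so a $U$-path induces a bipartite graph without $K_{4,4}$.
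By the cited theorem, it suffices to exclude an induced $U$-path $u_0v_1u_1\cdots v_{14}u_{14}$.

First, one of $\{v_1,v_2\}$ and $\{v_3,v_4\}$ is a circuit.
Otherwise, swapping pieces into $U$ gives feasible sets
\[
X\supseteq(U\setminus\{u_0,u_1,u_2\})\cup\{v_1,v_2\},\qquad Y\supseteq(U\setminus\{u_2,u_3,u_4\})\cup\{v_3,v_4\}.
\]
The paths $u_0v_1u_1v_2$ and $v_3u_3v_4u_4$ lie in $X\sd Y$.
They have eight vertices in total, so they lie in different pieces.
Swapping the second piece into $X$ gives a feasible set containing $v_1,\dots,v_4$.
Paired with $U$, this set has a piece containing $u_0,\dots,u_4$, which is impossible.

Next, let $b,a,v$ be consecutive members of $v_1,\dots,v_{14}$, in either direction, and let $u$ lie between $a$ and $v$ on the path.
Suppose that $\{a,b\}$ is a circuit.
Since $b$ and $u$ are nonadjacent, some feasible $X$ contains both.
If a feasible $Y$ contained $a$ and $v$, the piece of $(X,Y)$ containing $a$ would contain $v\notin N_Y(b)+a$, contrary to Lemma~\ref{lem:circuit}.
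So $\{a,v\}$ is a circuit.
It follows that all $\{v_i,v_{i+1}\}$ are circuits.

If $\{a,b\}$ and $\{a,c\}$ are distinct circuits, no feasible $X$ contains $b$ and $c$, since $X_{a,b}$ would contain $a$ and $c$.
Hence all pairs $\{v_i,v_j\}$ are circuits.

Let $Y_i$ be obtained by swapping a piece containing $v_i$ into $U$.
It misses $u_{i-1}$, $u_i$, and at most one other vertex of $U$.
Choose $i\in\{1,4,7\}$ and $j\in\{10,12,14\}$ with
\[
u_{i-1},u_i,u_{i+1}\in Y_j,\qquad u_{j-1},u_j\in Y_i.
\]
This is possible because each of the two conditions excludes at most three of the nine pairs.
By Lemma~\ref{lem:circuit}, the only neighbors of $v_i$ and $v_{i+1}$ in $Y_j$ are $u_{i-1},u_i,u_{i+1}$.
By the same lemma, $\{v_i,v_j,u_{i-1},u_i,u_{j-1},u_j\}$ is a piece of $(Y_j,Y_i)$.
Therefore
\[
(Y_j\setminus\{v_j,u_{i-1},u_i,u_{i+1}\})\cup\{u_{j-1},u_j,v_i,v_{i+1}\}
\]
is feasible.
It contains the circuit $\{v_i,v_{i+1}\}$, a contradiction.
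\end{proof}

\subsubsection{Localizing a Violation}
The last lemma assumes neither Condition~A nor an exchange axiom.

\begin{lem}\label{lem:near}
For every $L$ there is $\rho$ with the following property.
Let $k\le3$, and let $U$ be a feasible set such that every vertex has at most three neighbors in $U$ and there is no $U$-path of length $L$.
If no two feasible sets within distance $\rho$ of $U$ violate the $k$-exchange axiom, then $f$ satisfies the axiom.
\end{lem}
\begin{proof}
Below, ``bounded'' means bounded in terms of $L$ alone, and $\rho$ is taken larger than all the distances from $U$ that arise.
We use two observations.
\begin{itemize}
\item[(O1)] If $d(U,X)$ is bounded, a minimal nonempty switch $T$ of $(X,Y)$ of bounded size has at most three vertices on each side.
This follows from the axiom for $(X,X\sd T)$.
\item[(O2)] If all components of $G[X\sd Y]$ have at most $c$ vertices, a minimal nonempty switch has at most $2c+1$ components.
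Indeed, its components $K$ can be ordered so that the partial sums of $|K\cap X|-|K\cap Y|$ stay in $[-c,c]$.
With more components, a repeated partial sum would give a smaller nonempty switch.
\end{itemize}

Let $Y$ be feasible.
We claim that every component of $G[U\sd Y]$ has at most three vertices in $Y$.
Otherwise take a $4$-set $S\subseteq Y\setminus U$ with $S\cup N_U(S)$ connected.
Put $\delta(S):=|N_U(S)|-|S|$, which is at most $8$.

While $\delta(S)>0$, enlarge $S$ as follows.
In the bipartite graph between $Y\setminus(U\cup S)$ and $U\setminus(Y\cup N_U(S))$, the first side is larger.
So a maximum matching misses a vertex of that side.
Let $R$ be the set of vertices of the first side reachable from it by alternating paths.
Then $R$ has $|R|-1$ neighbors in the second side, and adding $R$ to $S$ lowers $\delta$ by one.
An alternating path has at most $L+1$ vertices in $Y$, each of degree at most three, so $|R|\le3^{L+1}$.

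We end with a set $S$ of bounded size and $\delta(S)\le0$.
Replace $|S|$ vertices of $U$, including $N_U(S)$, by $S$.
This gives a feasible $Y'$ at bounded distance from $U$.
A component of $G[U\sd Y']$ has at least four vertices in $Y'$, contradicting (O1).
The claim follows.

The components of $G[U\sd Y]$ thus have at most $12$ vertices.
By (O2) and (O1), $U\sd Y$ splits into switches with at most three vertices on each side.
For $A\subseteq[n]$, swap into $U$ those that meet $A$.
For every feasible $Y$ we obtain in this way a feasible set $Y^A$ with
\[
Y^A\cap A=Y\cap A,\qquad Y^A\subseteq Y\cup U,\qquad d(U,Y^A)\le3|A|.
\]

Now let $X,Y$ be any feasible sets.
A connected $7$-set $A\subseteq X\sd Y$ would lie in one minimal switch of $(X^A,Y^A)$, contrary to (O1).
So the components of $G[X\sd Y]$ have at most six vertices.
By (O2), all minimal nonempty switches have bounded size.

Suppose that $f$ violates the axiom.
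By Theorem~\ref{thm:chara} there is a critical pair $(X,Y)$ with $d(X,Y)>k$, and we take a shortest one.
Either $T:=X\sd Y$ is a minimal nonempty switch, or $d(X,Y)\le2k$ by Lemma~\ref{lem:half}.
In both cases $A:=T\cup N_U(T)$ has bounded size.

Every neighbor in $X^A$ of a vertex of $Y\setminus X$ lies in $X$, because $X^A\subseteq X\cup U$ and $X^A$ agrees with $X$ on $N_U(T)$.
Such a neighbor therefore lies in $T$, and so $X^A\sd T$ is feasible.
By~(\ref{eq:local}), $(X^A,X^A\sd T)$ is a critical pair at distance more than $k$.
It violates the axiom within bounded distance of $U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Suppose that $f$ satisfies Condition~A and the $k$-exchange axiom with $k\le3$.
Then it satisfies the $3$-exchange axiom.
Step~1 finds $U$ by Lemma~\ref{lem:augment}.
Every vertex has at most three neighbors in $U$, so Step~2 does not reject, by Lemma~\ref{lem:path}.
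Step~3 then accepts.
Conversely, if the algorithm accepts, $f$ satisfies the axiom by Lemma~\ref{lem:near}.
\end{proof}

\begin{thebibliography}{9}
\bibitem{ABBLS}
F.~Aliniaeifard, C.~Benedetti, N.~Bergeron, S.~X. Li, and F.~Saliola.
Stable set polytopes and their 1-skeleta.
arXiv:1804.00360.

\bibitem{BKLPR}
P.~Berman, M.~Karpinski, L.~L. Larmore, W.~Plandowski, and W.~Rytter.
On the complexity of pattern matching for highly compressed two-dimensional texts.
{\it Journal of Computer and System Sciences}, 65:332--350, 2002.

\bibitem{CCLV}
N.~Cheung, T.~Chin, G.~Liu, and C.~Vinzant.
Valuated delta matroids and principal minors of Hermitian matrices.
arXiv:2507.16275.

\bibitem{Chvatal}
V.~Chv\'atal.
On certain polytopes associated with graphs.
{\it Journal of Combinatorial Theory, Series B}, 18:138--154, 1975.

\bibitem{GRS}
F.~Galvin, I.~Rival, and B.~Sands.
A Ramsey-type theorem for traceable graphs.
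{\it Journal of Combinatorial Theory, Series B}, 33:7--16, 1982.

\bibitem{Iwamasa}
Y.~Iwamasa.
The quadratic M-convexity testing problem.
arXiv:1704.02836.

\bibitem{Murota}
K.~Murota.
{\it Discrete Convex Analysis}.
SIAM, 2003.

\bibitem{NV}
T.~Nguyen and R.~Vohra.
(Near) substitute preferences and equilibria with indivisibilities.
{\it Journal of Political Economy}, 132, 2024.
\end{thebibliography}
\end{document}
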